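# The exact order of the normal approximation error for linearly extended negative quadrant dependent random variables and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the error in the normal approximation for linearly extended negative quadrant dependent (LENQD) random variables depends on the dominating constant $M=1+\varepsilon$. For uncorrelated summands whose Lyapunov ratio $L$ is below a fixed power of $\varepsilon$, the largest possible Kolmogorov distance has exact order
$$\varepsilon\left(\frac{\log\log(1/\varepsilon)}{\log\log\log(1/\varepsilon)}+\frac{\log(1/\varepsilon)}{\log\log(1/L)}\right),\qquad \varepsilon\downarrow0 .$$
Thus the error that remains as the sample size grows tends to zero with $M-1$, but is not $O(M-1)$. The upper bound is applied to weighted sums of correlated LENQD variables and to the wavelet estimator in nonparametric regression.

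**MSC2020:** 60F05, 60E15, 62G20.

## 1 Introduction

### 1.1 Brief overview

For independent random variables (rv's), the Berry–Esseen theorem bounds the error in the central limit theorem (CLT) by a multiple of the Lyapunov ratio. Under negative dependence, the additional error is controlled by covariances. Newman ([13], 1984) proved a CLT for linearly negative quadrant dependent (LNQD) rv's in this way, and Wang and Zhang ([15], 2006) gave a Berry–Esseen estimate for them. Wiroonsri ([16], 2017) obtained a Wasserstein bound for negatively associated rv's by Stein's method.

Li et al. ([12], 2023) introduced LENQD rv's by relaxing the LNQD inequalities by a factor $M\ge1$. El Alem et al. ([6], 2025) stated the rate $O(n^{-1/9})$ for bounded LENQD sequences, whatever the value of $M$. Their proof uses an extension of Newman's characteristic function inequality ([6], Lemma 4.3). Example 3.1 below shows that this extension and the stated rate both fail for every $M>1$.

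A valid bound must therefore involve $M$, and we ask: *how far from normal can an LENQD sum be, as a function of its dominating constant?* Example 3.1 suggests the order $M-1$. We prove that, for large samples, the correct order is
$$(M-1)\,\frac{\log\log\frac1{M-1}}{\log\log\log\frac1{M-1}},\qquad M\downarrow1 .$$

We know of no earlier bound that tends to zero with $M-1$ uniformly in large samples. Two lines of work are related. Berckmoes et al. ([2], 2011) bound the limiting error for independent arrays that nearly satisfy Lindeberg's condition. Gabovich ([7], 1976) studies the stability of the Darmois–Skitovich characterization of the normal law under approximate independence.

### 1.2 Concept of LENQD rv's

**Definition 1.1.** Two rv's $U,V$ are extended negative quadrant dependent (ENQD) with constant $M\geq 1$ if, for all real $u,v$,
$$P(U>u,V>v)\le MP(U>u)P(V>v),\qquad P(U\le u,V\le v)\le MP(U\le u)P(V\le v).$$

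**Definition 1.2.** A family $\{X_i\}$ is LENQD with constant $M$ if $\sum_{i\in A}r_iX_i$ and $\sum_{i\in B}r_iX_i$ are ENQD with constant $M$ for all disjoint finite sets $A,B$ and all positive numbers $r_i$.

Taking all $r_i$ negative gives the same condition. The case $M=1$ is LNQD.

Each use of Definition 1.2 costs an error of order $M-1$, so summands or blocks cannot be separated one at a time. We instead apply the definition to random sets $A,B$, which reduces the problem to a conditionally Gaussian model. This step borrows the two-copy argument that Diaconis and Freedman ([4], 1984) used for random projections. We then apply the quadrant inequality in the tail of one of the two sums, which compares widely separated scales at the cost of a single error term.

### 1.3 Nonparametric regression model

Let $Y_i=f(x_i)+X_i$, $1\le i\le n$, where the design points $x_i$ lie in intervals $I_i$ that partition $[0,1]$. The wavelet estimator of Antoniadis et al. ([1], 1994), with scaling function $\phi$ and resolution $k=k(n)$, is
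$$f_n(x)=\sum_{i=1}^nY_i\int_{I_i}E_k(x,s)\,ds,\qquad E_k(x,s)=2^k\sum_{j\in\mathbb Z}\phi(2^kx-j)\phi(2^ks-j).$$

Section 2 states the main results and Section 3 describes the examples. Section 4 contains the lemmas, and Section 5 the proofs of the main results.

Throughout, $C,c$ are positive constants that may change from line to line. They are absolute unless stated otherwise. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. We put $\log x=\max\{1,\ln x\}$. The letter $Z$ denotes a standard normal rv independent of everything else, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Finally, $d(\xi)=\sup_x|P(\xi\le x)-\Phi(x)|$.

## 2 Main results

For zero mean rv's $X_1,\dots,X_n$ with a nondegenerate sum $S_n$, set $s_n^2=\sum_i EX_i^2$ and
$$\Delta_n=d\Big(\frac{S_n}{\sqrt{\operatorname{Var}S_n}}\Big),\qquad L_n=\frac{\sum_iE|X_i|^3}{s_n^3},\qquad \gamma_n=\Big|\frac{\operatorname{Var}S_n}{s_n^2}-1\Big| .$$
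Define $\Psi(0,L)=0$ and
$$\ell(\varepsilon)=\frac{\log\log(1/\varepsilon)}{\log\log\log(1/\varepsilon)},\qquad \Psi(\varepsilon,L)=\varepsilon\Big(\ell(\varepsilon)+\frac{\log(1/\varepsilon)}{\log\log(1/L)}\Big).$$

The first result is a Berry–Esseen inequality.

**Theorem 2.1.** *Let $X_1,\dots,X_n$ be zero mean LENQD rv's with constant $M$ and finite third moments. Then*
$$\Delta_n\le C\,\Psi(M-1+\gamma_n,L_n)+CL_n^{c}.$$

The second shows that both terms of $\Psi$ are needed.

**Theorem 2.2.** *Fix $p\ge3$. There are $\varepsilon_p,c_p,C_p>0$ such that, for $0<\varepsilon\le\varepsilon_p$ and $n\ge\varepsilon^{-2}$, each of the following holds for some exchangeable, uncorrelated, standardized rv's $X_1,\dots,X_n$ that are LENQD with constant $1+\varepsilon$.*

1. *The joint density is at most twice the standard Gaussian density, the law of $S_n/\sqrt n$ does not depend on $n$, and $\Delta_n\ge c\,\varepsilon\ell(\varepsilon)$.*
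2. *$E|X_1|^p\le C_p$ and $\Delta_n\ge c_p\Psi(\varepsilon,1/n)$.*

**Corollary 2.3.** *Let $\mathcal D(M,L)$ be the supremum of $\Delta_n$ over all $n$ and all zero mean uncorrelated LENQD rv's with constant $M$ and $L_n\le L$. There are absolute constants $\varepsilon_0,C_0>0$ such that*
$$\mathcal D(1+\varepsilon,L)\asymp\Psi(\varepsilon,L)\qquad\text{for }0<\varepsilon\le\varepsilon_0,\ \ 0<L\le\varepsilon^{C_0}.$$
*In particular, $\lim_{L\downarrow0}\mathcal D(1+\varepsilon,L)\asymp\varepsilon\ell(\varepsilon)$.*

**Remark 2.4** (Discussion).

- By part 1 of Theorem 2.2, no bound $\Delta_n\le C(M-1)+o(1)$ holds for LENQD arrays, even with Gaussian tails.
- By part 2, no bound $\Delta_n\le C\varepsilon\ell(\varepsilon)+Cn^{-c}$ holds uniformly under a moment condition of fixed order.
- The exponent $c$ in Theorem 2.1 is small and has not been optimized. The theorem is sharp for small $M-1>0$ and large samples. It does not improve the known rates at $M=1$.

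For correlated sequences we assume:

- (C1) $\sup_i\sum_{j:|j-i|\ge m}|\operatorname{Cov}(X_i,X_j)|=O(m^{-\nu})$ for some $\nu>0$;
- (C2) $\sup_iE|X_i|^3<\infty$.

**Theorem 2.5.** *Let $\{X_i\}$ be a zero mean LENQD sequence with constant $M$ satisfying (C1)–(C2). Let $a_{ni}\ge0$ and $T_n=\sum_{i\le n}a_{ni}X_i$, and suppose that*
$$\mu_n:=\frac{\max_ia_{ni}}{(\sum_ia_{ni}^2)^{1/2}}\to0,\qquad \liminf_n\frac{\operatorname{Var}T_n}{\sum_ia_{ni}^2}>0 .$$
*Then, for some $c_\nu>0$,*
$$d\big(T_n/\sqrt{\operatorname{Var}T_n}\big)\le C\,\Psi(M-1,\mu_n)+O(\mu_n^{c_\nu}).$$

**Remark 2.6.** With equal weights and $M>1$, this gives $\limsup_n\Delta_n\le C(M-1)\ell(M-1)$. It covers all stationary sequences that satisfy the hypotheses of [6, Theorem 2.1].

**Corollary 2.7.** *In the model of Section 1.3, let the errors be as in Theorem 2.5. Assume that $\phi(u)=O((1+|u|)^{-2})$, $\max_i|I_i|=O(1/n)$ and $2^k/n\to0$. If all weights $\int_{I_i}E_k(x,s)\,ds$ are nonnegative and $\liminf_n n2^{-k}\operatorname{Var}f_n(x)>0$, then*
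$$d\Big(\frac{f_n(x)-Ef_n(x)}{\sqrt{\operatorname{Var}f_n(x)}}\Big)\le C\,\Psi(M-1,2^k/n)+O\big((2^k/n)^{c_\nu/2}\big).$$

## 3 Examples

For a pair $(U,V)$ write
$$H(u,v)=P(U>u,V>v)-P(U>u)P(V>v)=P(U\le u,V\le v)-P(U\le u)P(V\le v).$$

**Example 3.1.** Let $X_i=\chi\zeta_i$, where the $\zeta_i$ are independent symmetric signs and $\chi$ is an independent Bernoulli rv with mean $p=1/M$. This sequence is bounded, stationary and uncorrelated.

Let $U=\chi U'$ and $V=\chi V'$ be linear forms over disjoint sets. Then
$$H(u,v)=p(1-p)\big(P(U'>u)-\mathbb I(u<0)\big)\big(P(V'>v)-\mathbb I(v<0)\big).$$
For $u,v\ge0$ this equals $(M-1)P(U>u)P(V>v)$. It is nonpositive if exactly one of $u,v$ is negative. If both are negative, it is at most $(M-1)/4$, while both marginal tails are at least $1/2$. The lower quadrants follow by symmetry.

So the sequence is LENQD with constant $M$. Since $P(S_n=0)\ge1-1/M$, we have $\Delta_n\ge(1-1/M)/2$ for all $n$.

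**Example 3.2.** The extremal laws are truncated Gaussian laws, perturbed near the origin at many scales. Let $\varepsilon$ be small, and let $R$ be the large root of $R^2\bar\Phi(R)=\varepsilon$, so that $R^2\asymp\log(1/\varepsilon)$. Take
$$\varepsilon^{1/4}\le h\le R^{-1/4},\qquad 3\le K\le h^{-1/4},\qquad J=1+\Big\lfloor\frac{\log(1/h)}{\log K}\Big\rfloor,\qquad h_j=hK^{-j},$$
and define
$$T(s)=\sum_{j=0}^{J-1}\Big(1-\frac{|s|}{h_j}\Big)^+,\qquad \rho_\pm(s)=\mathbb I(|s|\le R)\mp\varepsilon T'(s).$$
The function $T$ is supported in $[-h,h]$ and satisfies $0\le T\le T(0)=J$ and $\int T\le2h$. Since $h_j\ge h^2$, we also have $\varepsilon|T'|\le2\sqrt\varepsilon$.

Let $P_\pm$ be the law on $\mathbb R^n$ whose density with respect to the standard Gaussian law is proportional to $\rho_\pm(n^{-1/2}\sum_i x_i)$. The perturbation moves the distribution function of the sum by order $\varepsilon J$. Lemma 4.7 shows that, for suitable $h$ and $K$, the dominating constant is only $1+O(\varepsilon)$.

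## 4 Some useful lemmas

We use Hoeffding's identity $\operatorname{Cov}(g(U),f(V))=\iint H\,dg\,df$; see [11] for the basic form.

**Lemma 4.1.** *If $U,V$ are ENQD with constant $1+\varepsilon$, then*
$$\iint|H|\le\varepsilon(\operatorname{Var}U+\operatorname{Var}V)-\operatorname{Cov}(U,V).$$
*If $\{X_i\}$ is LENQD with constant at most $4/3$, then $\operatorname{Var}\sum a_iX_i\le4\sum a_i^2\operatorname{Var}X_i$ for all real $a_i$.*

*Proof.* Let $F,G$ be the marginal distribution functions. Then
$$H\le\varepsilon\min\{FG,(1-F)(1-G)\}=\varepsilon\big(FG-(F+G-1)^+\big).$$
The integral of the last bracket is minus the covariance of the countermonotone coupling. Hence $2\iint H^+\le\varepsilon(\operatorname{Var}U+\operatorname{Var}V)$. The first claim follows from $|H|=2H^+-H$.

For $a_i\ge0$, put $\sigma^2=\operatorname{Var}\sum a_iX_i$ and $v=\sum a_i^2\operatorname{Var}X_i$. Split the sum into $U+V$ by fair coin tosses. Averaging $2\operatorname{Cov}(U,V)\le\frac13(\operatorname{Var}U+\operatorname{Var}V)$ gives $\sigma^2-v\le\frac13(\sigma^2+v)$, so $\sigma^2\le2v$. For general $a_i$, separate the positive and negative coefficients. ∎

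The next lemma is a standard smoothing inequality.

**Lemma 4.2.** *For any rv $\xi$ and $0<\sigma\le1$, $d(\xi)\le2d(\xi+\sigma Z)+C\sigma$.*

*Proof.* The function $D(x)=P(\xi\le x)-\Phi(x)$ satisfies $D(x+u)\ge D(x)-u$ for $u\ge0$. So
$$d(\xi+\sigma Z)+C\sigma\ge ED(x+2\sigma+\sigma Z)\ge\Phi(2)D(x)-\bar\Phi(2)d(\xi)-C\sigma .$$
The same bound holds for $-D$, by shifting to the left. ∎

In Lemmas 4.3–4.6, the $X_i$ are as in Theorem 2.1, with $s_n=1$ and $L=L_n$. We put
$$\varepsilon=\max\{M-1+\gamma_n,\ L^{c_0}\},\qquad\Lambda=\log(1/\varepsilon),\tag{4.1}$$
where $c_0>0$ is a small absolute constant, and we assume that $\varepsilon$ is sufficiently small.

Given a pair of rv's $(S,Q)$ with $Q>0$, and $\alpha,\beta\ge0$ with $\alpha^2+\beta^2\le1$, let
$$U=\alpha S+\sqrt Q\,G_1,\qquad V=\beta S+\sqrt Q\,G_2.\tag{4.2}$$
Here $(G_1,G_2)$ is centered Gaussian and independent of $(S,Q)$, with covariance matrix
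$$\Sigma=\begin{pmatrix}1-\alpha^2&-\alpha\beta\\-\alpha\beta&1-\beta^2\end{pmatrix}.$$

**Lemma 4.3.** *There are a pair $(S,Q)$ and a number $t\ge\Lambda$, with $t\asymp\log(1/L)$ and $\Delta_n\le2d(S)+C\varepsilon$, such that the following hold for all $\alpha,\beta$ in (4.2).*

*(a) $ES=0$, $0<Q\le7$, and $P(|S|>s)\lesssim e^{-cs^2}$ for $s\ge0$.*

*(b) $\iint|H|\lesssim\varepsilon$ and $H(u,v)\le C\varepsilon e^{-c(u^2+v^2)}$.*

*(c) $Eg(U)f(V)\le(1+\varepsilon)Eg(U)Ef(V)+\varepsilon$ whenever $f,g$ are monotone in the same direction and $0\le f(u),g(u)\le e^{\sqrt{2t}|u|}$.*

*(d) The rv $w=e^{t(Q-1)}$ satisfies $Ew=1$, $E(w-1)^2\lesssim\varepsilon$ and $\sup_x|E[w-1;S>x]|\lesssim\varepsilon$.*

*(e) $|E[Q-1;\pm S>x]|+E[(Q-1)^2;\pm S>x]\lesssim\varepsilon e^{-cx^2}$ for $x\ge0$.*

*These properties also hold for $(-S,Q)$.*

*Proof.* In this proof $\delta$ denotes a quantity $CL^c$, whose exponent may decrease finitely many times. We choose $c_0$ last, so that every such $\delta$ is at most $\varepsilon^2$.

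*Step 1: random subsets.* Put $\kappa=L^{1/12}$ and start with
$$S=S_n+\kappa Z,\qquad Q=\sum_iX_i^2+\kappa^2 .$$
Given $X=(X_i)$, the pair (4.2) is Gaussian with mean $(\alpha,\beta)S_n$ and covariance $(\sum X_i^2)\Sigma+\kappa^2I$.

Suppose first that $\alpha,\beta\ge L^{1/3}$. Independently place each index in $A$, in $B$, or in neither, with probabilities $\alpha^2$, $\beta^2$ and $1-\alpha^2-\beta^2$. Let
$$U_A=\alpha^{-1}\sum_{i\in A}X_i,\qquad V_B=\beta^{-1}\sum_{i\in B}X_i,\qquad F_u(s)=\Phi\Big(\frac{s-u}\kappa\Big).$$
For fixed $A,B$, integrating Definition 1.2 gives
$$E F_u(U_A)F_v(V_B)\le(1+\varepsilon)\,EF_u(U_A)\,EF_v(V_B).\tag{4.3}$$

Given $X$, the pair $(U_A,V_B)$ is a sum of independent vectors with mean $(\alpha,\beta)S_n$ and covariance $(\sum X_i^2)\Sigma$. The $i$th vector has third absolute central moment $O(L^{-1/3}|X_i|^3)$. By Lindeberg's replacement argument, the average of the left side of (4.3) over $A,B$ is
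$$P(U>u,V>v)+O(\kappa^{-3}L^{2/3}).$$

To average the product on the right, compute $V_B$ from an independent copy $X'$ of $X$, and make the same replacement given $(X,X')$. The resulting Gaussian pair has off-diagonal covariance $-\alpha\beta\sum X_iX_i'$. By Gaussian interpolation, deleting this entry costs $O(\kappa^{-2}|\sum X_iX_i'|)$. The covariance matrix of $X$ has trace $1$ and, by Lemma 4.1, norm at most $4L^{2/3}$. So
$$E\Big(\sum_i X_iX_i'\Big)^2=\sum_{i,j}\operatorname{Cov}(X_i,X_j)^2\le4L^{2/3}.$$
The average of the product is therefore $P(U>u)P(V>v)+O(L^{1/6})$.

Any admissible $(\alpha,\beta)$ lies within $O(L^{1/3})$ of a pair just treated. By Gaussian interpolation, this change alters the probabilities by $O(\kappa^{-2}L^{1/3})$. Hence, for all $\alpha,\beta$,
$$P(U>u,V>v)\le(1+\varepsilon)P(U>u)P(V>v)+\delta,\tag{4.4}$$
and likewise for lower quadrants.

The same computation shows that $H$ is uniformly within $\delta$ of the average of $\operatorname{Cov}(F_u(U_A),F_v(V_B))$. For fixed $A,B$, this covariance is a Gaussian smoothing of the function $H$ of $(U_A,V_B)$. The average of $\operatorname{Cov}(U_A,V_B)$ is $\alpha\beta(\operatorname{Var}S_n-1)$, and the averages of the two variances are $O(1)$. Lemma 4.1 thus gives
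$$H=H_1+H_2,\qquad \iint|H_1|\lesssim\varepsilon,\qquad \sup|H_2|\le\delta.\tag{4.5}$$

*Step 2: tails.* Let $\xi=\bar\Phi(y/\sqrt Q)$ with $y>0$. Taking $\alpha=\beta=0$ in (4.4) gives $\operatorname{Var}\xi\le\varepsilon(E\xi)^2+\delta$. Since $P(Q\le3)\ge1/2$, we also have $E\xi\le\bar\Phi(y/\sqrt3)+\sqrt{2\operatorname{Var}\xi}$. For $y^2=3\ln(1/\delta)$ these give $E\xi\lesssim\sqrt\delta$, and so
$$P(Q>6)\le E\xi/\bar\Phi(y/\sqrt6)\lesssim\delta^{1/5}.$$

Next take $\alpha=\beta=1/\sqrt2$, so that $\sqrt2(U,V)=(S+W,S-W)$ with $W=\sqrt QZ$. Both coordinates exceed $s-1$ on $\{S>s,|W|\le1\}$. Using (4.4) and the bound on $P(Q>6)$, we find that $p(s)=P(S>s)$ satisfies
$$p(s)\le C_1\big(p(3s/4)^2+e^{-cs^2}+\delta\big),\qquad s\ge7 .$$
Take a large absolute $s_0$. Induction on $j$, started by Chebyshev's inequality, gives
$$p\big(s_0(4/3)^j\big)\le(4C_1)^{-1}e^{-(16/9)^j}+2C_1\delta .$$
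The lower tail is treated in the same way, so $P(|S|>s)\lesssim e^{-cs^2}+\delta$.

Replace $(S,Q)$ by $(0,1)$ on the event $\mathcal B=\{Q>6\}\cup\{e^{-cS^2}<\delta\}$, which has probability $O(\delta)$. This changes $ES$ by $O(\sqrt\delta)$. To control $EQ$, note that
$$\sum_i X_i^2\le Q_++Q_-+\sum_i|X_i|^3,\qquad Q_\pm=\sum_i(X_i^\pm\wedge1)^2 .$$
The ENQD property gives $EQ_\pm^2\le L+M$, so $EQ$ changes by $O(\sqrt\delta+L)$.

After centering $S$, we have (a) with $Q\le6$, and $EQ=1+O(\varepsilon)$. Properties (4.4) and (4.5) persist.

*Step 3: proof of (b)–(e).* Let $m(u,v)$ be the least of $P(U>u)$, $P(U\le u)$, $P(V>v)$ and $P(V\le v)$. Then $|H|\le m\lesssim e^{-c(u^2+v^2)}$. Together with (4.5), this gives $\iint|H|\lesssim\varepsilon+\delta\log(1/\delta)\lesssim\varepsilon$. By (4.4),
$$H\le\min\{m,\varepsilon m+\delta\}\le2\varepsilon\sqrt m .$$
This proves (b).

For (c), put $t=c_1\log(1/L)$ and truncate $f,g$ at height $\delta^{-1/4}$. Integrating (4.4) produces an additive error $\delta^{1/2}$. The truncation costs at most
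$$\delta^{1/4}E\big[g(U)f(V)(g(U)+f(V))\big]\lesssim\delta^{1/4}e^{Ct}.$$
Choosing first $c_1$ and then $c_0$ small gives (c) and $t\ge2\Lambda$.

Define $q_0$ by $e^{tq_0}=Ee^{tQ}$, and let $w=e^{t(Q-q_0)}$. Note that $E[e^{\pm\sqrt{2t}W}\mid S,Q]=e^{tQ}$. By (c) with $(\alpha,\beta)=(0,0)$, we get $E(w-1)^2\le2\varepsilon$. By (c) with $(\alpha,\beta)=(0,1)$, used in both directions of monotonicity, we get $|E[w-1;S>x]|\le2\varepsilon$. Since $w\ge e^{-6t}$,
$$0\le q_0-EQ=t^{-1}E(w-1-\ln w)\lesssim E(w-1)^2 .$$
Thus $q_0=1+O(\varepsilon)$. Replacing $(S,Q,t)$ by $(S/\sqrt{q_0},Q/q_0,tq_0)$ yields (a)–(d). The bound on $\Delta_n$ follows from Lemma 4.2.

For $(\alpha,\beta)=(0,1)$ we have $(U,V)=(W,S)$ and $H(-u,v)=-H(u,v)$. Hence the pointwise bound in (b) holds for $|H|$. Apply Hoeffding's identity to $W^2-1$ and $W^4/3-2W^2+1$, whose conditional means are $Q-1$ and $(Q-1)^2$. Both have mean $O(\varepsilon)$, because $EQ=1+O(\varepsilon)$ and $|Q-1|\lesssim|w-1|$. This proves (e). ∎

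The next lemma lets us replace $Q$ by $1$, with an error that does not grow with the parameter $y$.

**Lemma 4.4.** *Let $1\le y\le\sqrt t$ and $r=\min\{y,\sqrt\Lambda\}$, and put $\mathcal E=\exp(y^2(q-1)^++|s|/r)$. Suppose that a function $\Gamma(q,s)$ satisfies:*

- *$|\Gamma(q,s)-\Gamma(1,s)|\lesssim\mathcal E$ for $0<q\le7$;*
- *$|\partial_q^j\Gamma(q,s)|\lesssim y^{2j}\mathcal E$ for $1/2\le q\le7$ and $j=1,2$;*
- *$\Gamma_1:=\partial_q\Gamma(1,\cdot)$ has variation $O(y^2e^{s/r})$ on $[-s,s]$ for every $s>0$.*

*Then $|E\Gamma(Q,S)-E\Gamma(1,S)|\lesssim\varepsilon$.*

*Proof.* Let $C_1$ be a large constant. On $\{|S|\le C_1r\}$,
$$\Gamma(Q,S)-\Gamma(1,S)=t^{-1}\Gamma_1(S)(w-1)+O\big((w-1)^2\big).$$
If $t|Q-1|\le1$, this is Taylor's formula. Otherwise each side is $O(1+w)$ apart from the remainder, and $1+w\lesssim(w-1)^2$. The function $t^{-1}\Gamma_1(s)\mathbb I(|s|\le C_1r)$ has variation $O(1)$. By (d), this region contributes $O(\varepsilon)$.

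If $r=\sqrt\Lambda$, the other region contributes at most $CE[(1+w)e^{|S|};|S|>C_1\sqrt\Lambda]$. This is $O(\varepsilon)$ by (a) and the Cauchy–Schwarz inequality.

If $r=y$, use instead
$$\Gamma(Q,S)-\Gamma(1,S)=\Gamma_1(S)(Q-1)+O\big(y^4e^{6y^2+|S|}(Q-1)^2\big).$$
By (e) and integration by parts, the region $\{|S|>C_1y\}$ contributes $O(\varepsilon y^4e^{6y^2-cC_1^2y^2})=O(\varepsilon)$. ∎

To verify these hypotheses we use
$$\partial_q^j\,EF(\sqrt qZ)=q^{-j}E[F(\sqrt qZ)P_j(Z)],\qquad P_1=\tfrac12(z^2-1),\quad P_2=\tfrac14(z^4-6z^2+3).\tag{4.6}$$

In the next two lemmas $(\alpha,\beta)=(\theta,\bar\theta)$, where $\bar\theta=\sqrt{1-\theta^2}$. We write
$$U=\theta S+\bar\theta\sqrt QZ,\quad V=\bar\theta S-\theta\sqrt QZ,\qquad U_\theta=\theta S+\bar\theta Z,\quad V_\theta=\bar\theta S-\theta Z,$$
$$D_\theta(x)=P(V_\theta\le x)-\Phi(x),\qquad b(\theta)=\sup_x|D_\theta(x)|.$$
Adding independent Gaussian noise gives
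$$ED_\theta(x+\sigma Z)=D_{\theta'}\Big(\frac{x}{\sqrt{1+\sigma^2}}\Big),\qquad\theta'^2=\frac{\theta^2+\sigma^2}{1+\sigma^2}.\tag{4.7}$$
In particular, $b$ is nonincreasing and $b(\theta)\le b(0)=d(S)$.

**Lemma 4.5.** *We have $\int|D_{1/\sqrt2}|\lesssim\varepsilon$ and*
$$|D_\theta(x)|\lesssim\varepsilon\big(1+\theta^{-1}e^{-cx^2}\big),\qquad0<\theta\le1/\sqrt2 .$$

*Proof.* Let $|f'|\le1$. Gaussian integration by parts gives $(\bar\theta/\theta)E[Uf(V)]=E\Gamma(Q,S)$, where
$$\Gamma(q,s)=\bar\theta s\,Ef(\bar\theta s-\theta\sqrt qZ)-\bar\theta^2q\,Ef'(\bar\theta s-\theta\sqrt qZ).$$
It also gives $E\Gamma(1,S)=E[V_\theta f(V_\theta)-f'(V_\theta)]$.

We apply Lemma 4.4 with $y=1$. By (4.6) and $EP_j(Z)=0$, the quantities in its first two hypotheses are $O(1+|s|)$. The variation in the third is $O((1+s)^2)$ if $f'$ is monotone or if $\theta=1/\sqrt2$. In either case,
$$E[V_\theta f(V_\theta)-f'(V_\theta)]=\frac{\bar\theta}\theta\iint H(u,v)f'(v)\,du\,dv+O(\varepsilon).\tag{4.8}$$
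For $\theta=1/\sqrt2$ the right side is $O(\varepsilon)$ by (b). The solution of Stein's equation for a 1-Lipschitz test function has $|f'|\le1$ ([3], Lemma 2.4). This proves the first claim.

Let $\lambda_\theta(x)$ be the left side of (4.8) for $f(v)=(v-x)^+$. By (b), $\sup|\lambda_\theta|\lesssim\varepsilon/\theta$. Moreover, for $x\ge0$ and $x/4\le x'\le x$,
$$\max\{\lambda_\theta(x),\ \lambda_\theta(x')-\lambda_\theta(x)\}\le C\varepsilon(1+\theta^{-1}e^{-cx^2}).\tag{4.9}$$
Put $a=1/(\sqrt2\bar\theta)$ and $\sigma=\sqrt{1-2\theta^2}$. Then $V_{1/\sqrt2}$ has the law of $a(V_\theta+\sigma Z')$, with $Z'$ a new standard normal rv. Integration by parts gives
$$a^2E\lambda_\theta(x/2+\sigma Z')=\lambda_{1/\sqrt2}(ax/2)=O(\varepsilon).$$
The point $x'=x/2+\sigma Z'$ lies outside $[x/4,x]$ with probability $O(e^{-cx^2})$. Averaging (4.9) therefore bounds $\lambda_\theta(x)$ from below as well, and
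$$|\lambda_\theta(x)|\lesssim\varepsilon(1+\theta^{-1}e^{-cx^2}),\qquad x\ge0 .$$

For $z\ge0$, Stein's equation $f'(v)-vf(v)=\mathbb I(v\le z)-\Phi(z)$ has the solution
$$f_z(v)=\frac{\Phi(v\wedge z)\bar\Phi(v\vee z)}{\varphi(v)}=\int(v-x)^+\,df_z'(x).$$
Hence $D_\theta(z)=-\int\lambda_\theta\,df_z'$. The function $f_z$ is convex on each side of $z$, and $f_z'$ vanishes at $\pm\infty$ and jumps by $-1$ at $z$. So $|df_z'|$ has total mass $2$, and its mass on $(-\infty,z/2)$ is $O(e^{-z^2/4})$. This proves the claim for $z\ge0$. For $z<0$, replace $S$ by $-S$. ∎

The main step compares two scales at the cost of one term $C\varepsilon$.

**Lemma 4.6.** *Let $\varepsilon\le\theta\le\theta^*$, where $\theta^*$ is a small absolute constant. Let $1\le K\le y\le\sqrt t$ and $\eta:=\theta y\sqrt{\log(1/\theta)}\le1$. Suppose that*
$$\text{(I)}\quad\theta y\sqrt\Lambda\le1\qquad\text{or}\qquad\text{(II)}\quad\theta ye^{2y^2}\le1 .$$
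*Then*
$$b(\theta)\le b\Big(\frac{\theta y}{2K}\Big)+C\varepsilon+C\big(\eta+e^{-K^2/8}\big)d(S).$$

*Proof.* By Lemma 4.5, $|D_\theta|\lesssim\varepsilon$ outside $[-x_0,x_0]$, where $x_0=C\sqrt{\log(1/\theta)}$. Fix $|x|\le x_0$ and $a\in[0,\theta y]$. Put $z=a\bar\theta/\theta\le y$ and
$$g_0(u)=e^{zu-z^2/2},\qquad g(u)=g_0(u\wedge2y),\qquad g_1=g_0-g,\qquad m=Eg(Z).$$
Then $1-e^{-y^2/2}\le m\le1$. Applying (c) to $g$ and $\mathbb I(\cdot>x)$ gives
$$E[g(U);V\le x]\ge Eg(U)\,P(V\le x)-\varepsilon Eg(U)-\varepsilon .$$

The rv's $g(U)$, $g(U)\mathbb I(V>x)$ and $\mathbb I(V>x)$ are nondecreasing in $S$. Also, for $j\le2$ and $q\le7$,
$$E\big[g_0(\theta s+\bar\theta\sqrt qZ)(1+|Z|)^{2j}\big]\lesssim y^{2j}e^{y^2(q-1)^++\theta y|s|},$$
and each of (I), (II) implies $\theta y\le1/r$. By (4.6), Lemma 4.4 applies to the conditional means of these three rv's given $(Q,S)$. We may thus replace $(U,V)$ by $(U_\theta,V_\theta)$ in each expectation, with error $O(\varepsilon)$.

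Next, $Eg(U_\theta)=Ek(V_{1/\sqrt2})$, where $k(v)=Eg(\sqrt2\theta v+\sqrt{1-2\theta^2}Z)$. We have $Ek(Z)=m$ and
$$|k'(v)|\le2\theta y\min\{e^{2y^2},e^{2\theta y|v|}\}.$$
Under (II), $k'$ is bounded by $2$. Under (I), it is $O(1)$ for $|v|\le C\sqrt\Lambda$, and the remaining $v$ contribute $O(\varepsilon)$ to $\int|k'D_{1/\sqrt2}|$ by (a). Lemma 4.5 gives $Eg(U_\theta)=m+O(\varepsilon)$ in both cases. Consequently,
$$E[g(U_\theta);V_\theta\le x]-m\Phi(x)\ge mD_\theta(x)-C\varepsilon.\tag{4.10}$$

If $S$ were standard normal, $U_\theta$ and $V_\theta$ would be independent and the expectation in (4.10) would equal $m\Phi(x)$. We compare with this case separately for $g_0$ and $g_1$.

For $g_0$ there is the identity
$$E[g_0(U_\theta);V_\theta\le x]=E[e^{aV_\theta-a^2/2};V_\theta\le x+a].$$
Indeed, given $S=s$, both sides equal $e^{\theta zs-\theta^2z^2/2}\,\Phi\big((x+\theta\bar\theta z-\bar\theta s)/\theta\big)$.

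For $g_1$, fix $Z$. The function $s\mapsto g_1(\theta s+\bar\theta Z)\mathbb I(\bar\theta s-\theta Z\le x)$ increases to $g_1((\theta x+Z)/\bar\theta)$ and then drops to zero. Its mean over $Z$ therefore has total variation at most
$$2Eg_1\Big(\frac{\theta x+Z}{\bar\theta}\Big)\le2e^{ax+a^2/2}\,\bar\Phi\big(2y\bar\theta-z/\bar\theta-\theta x\big)\lesssim e^{-y^2/8}.$$

Thus (4.10) becomes
$$D_\theta(x)\le\int_{-\infty}^{x+a}e^{av-a^2/2}\,dD_\theta(v)+C\varepsilon+Ce^{-y^2/8}d(S).$$
Integrate by parts, using $ax_0\lesssim\eta$ and $|D_\theta|\lesssim\varepsilon$ outside $[-x_0,x_0]$. We obtain
$$D_\theta(x)\le D_\theta(x+a)+C\varepsilon+C(\eta+e^{-y^2/8})d(S),\qquad0\le a\le\theta y .$$

Now average over $a=\theta y/2+(\theta y/K)Z$, which leaves $[0,\theta y]$ with probability at most $2e^{-K^2/8}$. By (4.7), the average of $D_\theta(x+a)$ is at most $b(\theta y/(2K))$. This gives the required bound for $D_\theta(x)$. Replacing $S$ by $-S$ gives it for $-D_\theta(x)$. ∎

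The last lemma concerns Example 3.2 and uses its notation.

**Lemma 4.7.** *Let $U,V$ be linear forms on $\mathbb R^n$ whose coefficient vectors are nonnegative unit vectors with disjoint supports. For small $\varepsilon$ and all $x,y$,*
$$P_\pm(U>x,V>y)\le\big(1+C\varepsilon+C\varepsilon J\,\mathbb I(x\vee y>K)\big)P_\pm(U>x)P_\pm(V>y).\tag{4.11}$$
*If $h=R^{-1/4}$ and $K=\log R$, the term containing $J$ can be omitted.*

*Proof.* Let $P$ be the standard Gaussian law and $S=n^{-1/2}\sum x_i$. Under $P$,
$$S=\alpha U+\beta V+\tau Z,\qquad\alpha,\beta,\tau\ge0,\quad\alpha^2+\beta^2+\tau^2=1,$$
with $U,V,Z$ independent standard normal. By symmetry we may assume $\alpha\le\beta$.

Let $P_0=P(\,\cdot\mid|S|\le R)$. Under $P_0$, the density of $(U,V)$ is $\varphi(u)\varphi(v)\psi(\alpha u+\beta v)$ with $\psi$ log-concave. Such a density is negatively likelihood ratio dependent. Hence $P_0(V>y\mid U>x)$ is nonincreasing in $x$ ([11]; see [8] for this use of log-concavity). In particular, $P_0$ satisfies (4.11) with factor $1$.

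For $x,y\in[-\infty,\infty)$, put $\Omega=\{U>x,V>y\}$ and
$$r(x,y)=-\frac{E[T'(S);\Omega]}{P(\Omega,\,|S|\le R)} .$$
If the denominator vanishes, (4.11) is trivial. Since $T'$ is odd, $r(-\infty,-\infty)=0$. So the ratio of the joint tail to the product of the marginal tails under $P_\pm$ equals the same ratio under $P_0$, multiplied by
$$\frac{1\pm\varepsilon r(x,y)}{(1\pm\varepsilon r(x,-\infty))(1\pm\varepsilon r(-\infty,y))}.\tag{4.12}$$

*Step 1: a general bound.* The function $\chi(s)=P(\Omega\mid S=s)$ is nondecreasing, and it is log-concave by Prékopa's theorem [14]. Integration by parts gives $|E[T'(S);\Omega]|\lesssim J\chi(h)$, while $P(\Omega,|S|\le R)\gtrsim\chi(1)$.

Given $\Omega$, the rv $S$ has density proportional to $\varphi\chi$ and variance at most $1$. Its mean lies in $[z,z+2]$, where $z=\alpha x^++\beta y^+$. The mean and mode of a unimodal law differ by at most $\sqrt3$ standard deviations [9]. So the mode $m$ is at least $z-\sqrt3$. To the left of $m$, the slope of $\ln\chi$ is at least $m$. It follows that
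$$|r(x,y)|\lesssim Je^{-z/2}.$$
In particular, (4.12) is always $1+O(\varepsilon J)$. Put $z_0=(\log(1/h))^{1/4}$. Since $J\lesssim z_0^4$, we have $r(x,y)=O(1)$ when $z>z_0$.

*Step 2: locating the large values of $r$.* Let $z\le z_0$. Then $P(|S|>R\mid\Omega)\lesssim R^{-2}\lesssim1/J$, so $r(x,y)=-E[T'(S)\mid\Omega]+O(1)$.

If $\tau\ge h^{1/4}$, integration by parts in $Z$ bounds this expectation by $Ch/\tau^2\lesssim1$. Otherwise $\beta\ge1/2$ and $y\le2z_0$. Integration by parts in $V$ then gives
$$r(x,y)=\frac{\varphi(y)}{\beta\bar\Phi(y)}\,I(x)+O(1),\qquad I(x)=E[T(\alpha U+\beta y+\tau Z)\mid U>x],\tag{4.13}$$
because the remaining integral is $O(h/\bar\Phi(2z_0))=O(1)$.

The factor in front of $I(x)$ is $O(1+y^+)$. With $\hat x=1+x^+$, the density of $U$ given $U>x$ is $O(\hat x)$. The main term in (4.13) is $O(1)$ in each of the following cases.

- If $\alpha\ge h^{1/4}$, then $I(x)\lesssim h\hat x/\alpha\lesssim z_0\sqrt h$.
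- If $\alpha<h^{1/4}$ and $y\ge1$, then $I(x)\le JP(\alpha U+\tau Z\le h-\frac12)\le Je^{-c/\sqrt h}$.
- If $y\le-z_0$, the factor is $O(e^{-z_0^2/2})$ and $I(x)\le J$.

Thus $r(x,y)=O(1)$ for all $x\in[-\infty,\infty)$, unless
$$\alpha,\tau<h^{1/4},\qquad-z_0<y<1.\tag{4.14}$$
In particular $r(x,-\infty)=O(1)$ always, and (4.12) is $1+O(\varepsilon)$ when (4.14) fails.

*Step 3: moderate $x$.* Assume (4.14), and assume that $x\le K$ or $\alpha x\le h^2$. Then $z\le2$, so (4.13) holds. The law of $U$ given $U>x$ is within Wasserstein distance $O(\hat x)$ of the law of $U$. Combining this with the density bound, we get
$$|I(x)-I(-\infty)|\lesssim\sum_{j<J}\min\Big\{1,\ \frac{\alpha\hat x}{h_j},\ \frac{\hat xh_j}{\alpha}\Big\}.$$
If $x\le K$, only $O(1)$ of the $h_j$ lie in $[\alpha/\hat x,\alpha\hat x]$, and the other terms form geometric series. If $x>K$ and $\alpha x\le h^2$, then $\sum_j\alpha\hat x/h_j\lesssim1$. In both cases $r(x,y)-r(-\infty,y)=O(1)$, so (4.12) is $1+O(\varepsilon)$. This proves (4.11).

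*Step 4: large $x$.* Let $h=R^{-1/4}$ and $K=\log R$. It remains to treat (4.14) with $x>K$ and $\alpha x>h^2$. We show that the truncation at $R$ creates enough negative dependence to absorb (4.12).

Put $x_1=\min\{x,z_0/\alpha\}$, so that $x_1>\log R$ and $R^{-1/2}<\alpha x_1\le z_0$. With $u=\min\{\alpha R/2,x_1\}$, we have $(x_1-\alpha R)/\sqrt{1-\alpha^2}\le x_1-u$. Therefore
$$P(S>R\mid U>x_1)\ge\bar\Phi(R)\frac{\bar\Phi(x_1-u)}{\bar\Phi(x_1)}\ge\bar\Phi(R)e^{ux_1/2}\ge\bar\Phi(R)R^3=\varepsilon R .$$

On the other hand, $P(V\le y,|S|>R\mid U>x_1)\le2\varepsilon$. Indeed, $S<-R$ has conditional probability at most $\bar\Phi(R)$. The event $\{V\le y,S>R\}$ forces $\alpha(U-x_1)+\tau Z>R/2$, which has conditional probability at most $2e^{-cR^2/\sqrt h}$.

Since $\Phi(y)\ge\Phi(-z_0)\ge R^{-1/4}$, we obtain
$$P_0(V\le y\mid U>x)\ge P_0(V\le y\mid U>x_1)\ge\frac{\Phi(y)-2\varepsilon}{1-\varepsilon R}\ge P_0(V\le y)+\varepsilon\sqrt R .$$
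The ratio under $P_0$ is thus at most $1-\varepsilon\sqrt R$. As $J\lesssim\log R$, its product with (4.12) is at most $1$. ∎

## 5 Proofs

### 5.1 Proof of Theorem 2.1

Define $\varepsilon$ by (4.1). We may assume that $\varepsilon$ is small, since otherwise the bound is trivial. As $\Psi(L^{c_0},L)\lesssim L^{c_0/2}$, Lemma 4.3 reduces the theorem to
$$d(S)\lesssim\varepsilon\big(\ell(\varepsilon)+\Lambda/\log t\big).\tag{5.1}$$
We apply Lemma 4.6 along $\theta_0=\varepsilon$, $\theta_{j+1}=\theta_jy_j/(2K_j)$, in two phases. Let $\eta_j$ be the corresponding values of $\eta$.

*First phase.* While $\theta_j\le\Lambda^{-4}$, take
$$y_j=\min\{\sqrt t,\ \Lambda^{-2}/\theta_j\}\ge\sqrt\Lambda,\qquad K_j=\Lambda^{1/8}.$$
Condition (I) holds and $\eta_j\le\Lambda^{-3/2}$. If $y_j=\sqrt t$, then $\theta_{j+1}\ge t^{1/4}\theta_j$. Otherwise $\theta_{j+1}=\Lambda^{-17/8}/2$, and the phase ends. So this phase has $O(1+\Lambda/\log t)$ steps, and over these steps
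$$\sum_j\big(\eta_j+e^{-K_j^2/8}\big)\lesssim\Lambda\big(\Lambda^{-3/2}+e^{-\Lambda^{1/4}/8}\big).$$
The right side tends to zero with $\varepsilon$.

*Second phase.* Let $\theta_*\le\theta^*$ be a small absolute constant. While $\Lambda^{-4}<\theta_j\le\theta_*$, put $u_j=\ln(1/\theta_j)$ and take
$$y_j=u_j^{1/3},\qquad K_j=u_j^{1/6}.$$
The hypotheses of Lemma 4.6 hold with (II), and
$$u_{j+1}=u_j-\tfrac16\ln u_j+\ln2\le u_j-1 .$$
Initially $u_j\le4\ln\Lambda$. While $u_j>\sqrt{\ln\Lambda}$, each step lowers $u_j$ by at least $c\ln\ln\Lambda$. The number of steps is therefore
$$O\Big(\frac{\ln\Lambda}{\ln\ln\Lambda}+\sqrt{\ln\Lambda}\Big)=O(\ell(\varepsilon)).$$
The $u_j$ are at least one apart and at least $\ln(1/\theta_*)$. Hence
$$\sum_j\big(\eta_j+e^{-K_j^2/8}\big)=\sum_j\big(u_j^{5/6}e^{-u_j}+e^{-u_j^{1/3}/8}\big)$$
is as small as we wish when $\theta_*$ is small.

After $N\lesssim\ell(\varepsilon)+\Lambda/\log t$ steps we have $\theta_N>\theta_*$, so $b(\theta_N)\le b(\theta_*)\lesssim\varepsilon$ by Lemma 4.5. Summing the inequalities of Lemma 4.6 gives
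$$b(\varepsilon)\le C\varepsilon(N+1)+\tfrac14d(S).$$
By Lemma 4.2, $d(S)\le2b(\varepsilon)+C\varepsilon$. These two bounds imply (5.1). ∎

### 5.2 Proof of Theorem 2.2

It suffices to construct examples with constant $1+C\varepsilon$ for all $n\ge1/\varepsilon$, and then to divide $\varepsilon$ by $C$.

In Example 3.2, the moments of orders $0,1,2$ of $\rho_+\varphi$ differ from those of $\varphi$ by $O(\varepsilon)$. This follows from $R^2\bar\Phi(R)=\varepsilon$ and integration by parts. So there is a quadratic polynomial $\pi$, with coefficients $O(\varepsilon)$, such that
$$\rho(s)=\rho_+(s)+\pi(s)\,\mathbb I(1\le s\le2)$$
makes $\rho\varphi$ a probability density with mean $0$ and variance $1$. Moreover $\rho=(1+O(\varepsilon))\rho_+$ and $\rho\le2$.

Let $X=(X_1,\dots,X_n)$ have density $\rho(n^{-1/2}\sum x_i)$ with respect to the standard Gaussian law. Then $S_n/\sqrt n$ has density $\rho\varphi$, and the component of $X$ orthogonal to $(1,\dots,1)$ is an independent standard Gaussian vector. So $X$ is exchangeable and centered, with identity covariance.

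The laws of $X$ and $-X$ agree with $P_+$ and $P_-$ up to factors $1+O(\varepsilon)$. Hence both satisfy the conclusions of Lemma 4.7. Also,
$$P(S_n\le0)=\frac12-\varepsilon\int_{-h}^0T'\varphi+O(\varepsilon)=\frac12-\frac{\varepsilon J}{\sqrt{2\pi}}+O(\varepsilon).\tag{5.2}$$

*Part 1.* Take $h=R^{-1/4}$ and $K=\log R$. By Lemma 4.7, $X$ is LENQD with constant $1+C\varepsilon$. Since $J\asymp\log R/\log\log R\asymp\ell(\varepsilon)\to\infty$, the claim follows from (5.2).

*Part 2.* If $\log(1/\varepsilon)/\log\log n\le\ell(\varepsilon)$, part 1 suffices. Otherwise take $h=\varepsilon^{1/4}$ and $K=\log n$. Then $K\le h^{-1/4}$, and $J\asymp\log(1/\varepsilon)/\log\log n$ is large.

We remove the last term of (4.11) by adding a small noise with polynomial tails. Let $\tilde X_i=X_i+\omega_i/n$, where the $\omega_i$ are independent of each other and of $X$, with density proportional to $(1+|s|)^{-p-2}$.

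Take linear forms as in Lemma 4.7, with values $U+U'$ and $V+V'$ at $\tilde X$. The noise parts $U',V'$ are independent. Some coefficient of the first form is at least $n^{-1/2}$, so
$$P(U'>x-u)\le(1+n^{3/2}u)^{p+2}P(U'>x),\qquad u\ge0 .$$
The density of $U$ is at most $2\varphi$. Also $P(U>0)\ge1/3$, because $\int|\rho-1|\varphi\lesssim\varepsilon J$. For $n$ large in terms of $p$, it follows that
$$P(U+U'>x,\,U>K)\le P(U'>x)\,E\big[(1+n^{3/2}U)^{p+2};U>\log n\big]\le\frac1nP(U+U'>x).$$
The same holds for the second form.

Now apply (4.11) at $(x-U',y-V')$ and average over the noise. Bound the indicator by $\mathbb I(x-U'>K)+\mathbb I(y-V'>K)$ and use the last display. This gives
$$P(U+U'>x,\,V+V'>y)\le\Big(1+C\varepsilon+\frac{2C\varepsilon J}n\Big)P(U+U'>x)\,P(V+V'>y).$$
The same argument applies to $-\tilde X$. Since $J\le n$, the vector $\tilde X$ is LENQD with constant $1+C\varepsilon$.

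Its coordinates are exchangeable and uncorrelated, with bounded $p$th moments and variance $1+O(n^{-2})$. The density $\rho\varphi$ is bounded, so the noise changes (5.2) by $O(1/n)=O(\varepsilon)$. Standardizing $\tilde X$ completes the proof. ∎

### 5.3 Proof of Corollary 2.3

Choose $C_0\ge1$ so that $L^c\le\varepsilon$, with $c$ from Theorem 2.1. As $\Psi$ is nondecreasing in $L$, that theorem gives the upper bound. The lower bound is part 2 of Theorem 2.2, with $p=3$ and $n=\lceil CL^{-2}\rceil$. ∎

### 5.4 Proof of Theorem 2.5

Normalize $\sum_ia_{ni}^2=1$. Cut the indices into consecutive blocks of length $m=\lceil\mu_n^{-1/4}\rceil$, allowing shorter blocks at the ends. Two indices $i,j$ are separated by a proportion $\min\{|i-j|/m,1\}$ of the $m$ translates of this partition. By (C1), for some translate,
$$\sum_{i,j\text{ in different blocks}}a_{ni}a_{nj}|\operatorname{Cov}(X_i,X_j)|=O(m^{-1/2}+m^{-\nu/2}).$$

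The weighted block sums are LENQD with constant $M$, and their parameter $\gamma$ is $O(m^{-1/2}+m^{-\nu/2})$. By Hölder's inequality and (C2), their Lyapunov ratio is $L=O(m^2\mu_n)=O(\mu_n^{1/2})$.

Since $\Psi(\varepsilon,L)/\varepsilon$ is nonincreasing in $\varepsilon$, for large $n$ we have
$$\Psi(M-1+\gamma,L)\le\Psi(M-1,L)+\Psi(\gamma,L)\le2\Psi(M-1,\mu_n)+O(\sqrt\gamma).$$
Now apply Theorem 2.1 to the block sums. ∎

### 5.5 Proof of Corollary 2.7

The decay of $\phi$ gives $|E_k(x,s)|=O(2^k)$ and $\int|E_k(x,s)|\,ds=O(1)$. So the weights $a_{ni}=\int_{I_i}E_k(x,s)\,ds$ satisfy $\max_ia_{ni}=O(2^k/n)$ and $\sum_ia_{ni}^2=O(2^k/n)$.

By (C1)–(C2), $\operatorname{Var}f_n(x)=O(\sum_ia_{ni}^2)$. The variance hypothesis then shows that both quantities have order $2^k/n$. Theorem 2.5 applies with $\mu_n=O((2^k/n)^{1/2})$. ∎

## 6 Conclusion

The dominating constant of an LENQD family limits the accuracy of the normal approximation, however large the sample. We have found the exact order of this limit as $M\downarrow1$, together with the sharp dependence on the Lyapunov ratio when that ratio is below a power of $M-1$.

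Two cases are not settled here. The first is the range in which $M-1$ is smaller than the term $L_n^c$ of Theorem 2.1. The second is that of a single stationary sequence, since the examples of Theorem 2.2 are triangular arrays. For such sequences, Example 3.1 and Theorem 2.5 place the worst limiting error between $c(M-1)$ and $C(M-1)\ell(M-1)$. We have also not treated the wider $m$-LENQD class of [5].
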